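\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{cor}{Corollary}
\newtheorem{defs}{Definition}

\title{Infinitely Layered Codes for Strong Asynchronism, and Why No Finite-Letter Formula Exists on a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One codeword is sent over a discrete memoryless channel $Q$ at a random time, within a window exponentially longer than the codeword. Rate is measured against the receiver's expected reaction delay. Tchamkerten, Chandar, and Wornell asked for the largest window exponent $\alpha(R,Q)$ at rate $R>0$.

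The first result is a lower bound, for every channel whose noise distribution has full support, obtained from superposition codes with any number of layers. The second is a matching converse for a class of two-parameter families of channels, at a specified rate and in an iterated limit of the parameters. There the exponent is given by a control problem for a martingale of posterior distributions, whose time variable indexes the layers.

We solve this problem in an example where the optimal martingale has infinitely many jump times. It follows that, for eleven input symbols and a fixed output alphabet, $\alpha(R,Q)$ is not definable in any o-minimal structure containing the exponential. So no formula with finitely many auxiliary variables of bounded cardinality gives the exponent, even with arbitrary real constants and arbitrarily alternating maxima and minima. In particular, no bounded number of layers makes the lower bound tight.
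\end{abstract}

\begin{IEEEkeywords}
Asynchronous communication, detection, martingales, o-minimality, single-letter characterization, superposition coding
\end{IEEEkeywords}

\section{Introduction}

A receiver that does not know when a message will arrive must tell codewords from noise as well as from each other. Tchamkerten, Chandar, and Wornell \cite{TCW} proposed a model for this situation and found the largest tolerable asynchronism at zero rate. The first question they left open was the tradeoff $\alpha(R,Q)$ at positive rates.

Their sequel \cite{TCW2} gives upper and lower bounds, which meet when the noise cannot produce some output but differ in general. If the delay need only be small with high probability, single-letter formulas are known \cite{CTT,Pol}. An expected delay is more demanding, because a missed codeword costs an exponentially long wait. The code must then be distinguishable from noise with an exponentially small miss probability. This detection problem is studied in \cite{WCCW,Mer}.

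In this paper we show that the tradeoff involves superposition codes with infinitely many layers. We give a layered lower bound and prove that it is asymptotically tight for a class of channel families. We then deduce that $\alpha(R,Q)$, as a function of the rate and the channel, has no finite-letter formula, already for one pair of alphabets. Formulas for special channels are not excluded, and neither are formulas with unbounded auxiliary alphabets or a limit in the blocklength.

What counts as a single-letter formula is discussed in \cite{Kor,Li}. Impossibility results are known for channels with memory \cite{Aga,BSP}, and the capacity of Gaussian networks can be uncomputable \cite{GN}. Here there is one transmitter, one receiver, and a finite memoryless channel. The obstruction is geometric and does not involve computability: a function derived from $\alpha$ has infinitely many corners. O-minimality has been applied to capacity formulas before, in \cite{MIMO}.

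Section~\ref{model} recalls the model, Section~\ref{results} states the results, and Section~\ref{analysis} proves them. Two technical lemmas are deferred to the Appendix.

\section{Problem formulation and background}\label{model}

The channel $Q(y|x)$ has finite alphabets and a distinguished input $\star$. One of $M\ge2$ equally likely codewords of length $N$ is sent from time $\nu$ on, where $\nu$ is uniform on $\{1,\dots,A\}$ and independent of the message. At all other times the input is $\star$. Codewords may contain $\star$. A possibly randomized decoder stops at a time $\tau\le A+N-1$ and declares a message. The error probability is averaged over messages and over $\nu$, and the rate is $\ln M/\ex(\tau-\nu)^+$.

\begin{defs}[\cite{TCW}]
$\alpha(R,Q)$ is the supremum of the $\alpha$ such that, for every $\varepsilon>0$, there are arbitrarily long codes with $A=e^{(\alpha-\varepsilon)N}$, rate at least $R-\varepsilon$, and error probability at most $\varepsilon$.
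\end{defs}

For a channel $V$ we write $V_x$ and $V_P$ for the output distributions under the letter $x$ and under the input distribution $P$. The mutual information is $I(PV)$, and
\[
D(V\|T|P)=\sum_xP(x)D(V_x\|T)=I(PV)+D(V_P\|T).
\]
The point mass at $x$ is $e_x$, and $D_s$ is the R\'enyi divergence of order $s$. Probability under pure noise is $\pr_\star$.

\begin{defs}
Fix the alphabets. A \emph{finite-letter formula} is a finite expression in $R$, the entries of $Q$, further real variables, and real constants. It may use arithmetic, $\exp$, $\ln$, comparisons, and suprema, infima, and limits over real variables.
\end{defs}

This covers any expression with finitely many auxiliary random variables on alphabets of fixed size, over any fixed number of channel uses. It includes the bounds of \cite{TCW,TCW2}. Every such formula defines a function that is first-order definable, with parameters, in $\mathbb{R}_{\exp}=(\mathbb{R},+,\cdot,<,\exp)$. A structure on $\mathbb{R}$ is \emph{o-minimal} if every definable subset of $\mathbb{R}$ is a finite union of points and intervals. Wilkie \cite{Wil} proved that $\mathbb{R}_{\exp}$ is o-minimal.

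\section{Results}\label{results}

We begin with the lower bound.

\begin{thm}\label{lower}
Let $Q_\star$ have full support. Let $U_1,\dots,U_J,X$ be finite random variables with $X\sim P$, let $Y$ be the output of $Q$ on $X$, and let $0<R\le I(PQ)$. Choose weights $\mu_j\ge0$ summing to one, positive output distributions $S_j(\cdot|U^j)$, and numbers $\rho>0$ and $\delta\in(0,1)$. Put
\begin{gather*}
\phi(y)=\sum_j\mu_j\ln\frac{S_j(y|U^j)}{Q_\star(y)},\qquad
c_\rho=\max_xD_{1/(1+\rho)}(Q_x\|Q_\star),\\
E_\rho=-\frac1\rho\,\ex\ln\sum_yQ(y|X)e^{-\rho\phi(y)}-\sum_j\mu_jI(U^j;Y).
\end{gather*}
Then
\[
\alpha(R,Q)\ge\min\Big\{\delta\big(D(Q\|Q_\star|P)-R\big),\ \frac{\rho}{1+\rho}\big(\delta E_\rho+(1-\delta)c_\rho\big)\Big\}.
\]
\end{thm}

With $J=1$, $U_1$ constant, and $\delta\to1$, Jensen's inequality recovers the lower bound of \cite[Theorem 2]{TCW2}. Clustering codewords is known to help detection \cite{WCCW} and to reduce disturbance at a second receiver \cite{BE}. What matters here is that the detector takes a geometric mean over the layers, so that their fluctuations can cancel.

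To state the converse we define a \emph{system}. It consists of three channels $V,W,W'$ with a common input alphabet $\X_0$ and disjoint output alphabets, a positive distribution $T$ on the output alphabet $\Z$ of $V$, and a positive distribution $P^\circ$ on $\X_0$. Every $z\in\Z$ is assumed reachable. Put $\N(x)=\{z:V(z|x)>0\}$ and
\[
G(P)=I(PV)-I(PW),\qquad G'(P)=I(PV)-I(PW'),\qquad \M=\{P:G(P)=0\}.
\]

\begin{defs}
A right-continuous martingale $(P_t)_{0\le t\le1}$ with values in $\M$ is \emph{admissible} if $\ex P_0=P^\circ$, if $P_1=e_X$ for a random letter $X$, and if almost surely
\begin{equation}\label{flat}
\int_0^1\ln\frac{V_{P_t}(z)}{T(z)}\,dt\quad\text{has the same value for all }z\in\N(X).
\end{equation}
The \emph{value} of the system is $F=\inf\int_0^1\ex G'(P_t)\,dt$, the infimum being over admissible martingales.
\end{defs}

One may think of $P_t$ as the posterior of a code letter given the layers up to depth $t$. The system is \emph{regular} if the following hold.
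\begin{itemize}
\item[(H1)] $W$ and $W'$ have positive entries, and the rows of $W$ are linearly independent.
\item[(H2)] $G\ge0$ and $\M$ is finite.
\item[(H3)] Let $(X,X')$ be any pair of random letters and $Y'$ the output of $W$ on $X'$. If the law of $X$ given $Y'=y$ lies in $\M$ for every $y$, then $X$ and $X'$ are independent.
\item[(H4)] An admissible martingale exists.
\end{itemize}

A regular system defines channels $Q=Q^{\eta,b}$ on $\X_0\cup\{\diamond,\star\}$, for $\eta\in(0,1/4]$ and large $b$. A letter of $\X_0$ passes through $V$, $W$, or $W'$ with probabilities $\frac12$, $\frac12-\eta$, and $\eta$. Call this channel $Q^0$. The letter $\diamond$ always produces a new output, also written $\diamond$. Put
\[
P^*=\tfrac1{10}P^\circ+\tfrac9{10}e_\diamond,\qquad R=I(P^*Q),\qquad S=Q_{P^*},\qquad D_x=D(Q_x\|S).
\]
The noise is $Q_\star(y)=e^{-b\beta(y)}$ for $y\notin\Z$, and is proportional to $T$ on $\Z$. Here:
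\begin{itemize}
\item $\beta(\diamond)=R-D_\diamond$. This is positive, as $D_\diamond=\ln\frac{10}9$ and $R$ is at least the entropy of $(\frac1{10},\frac9{10})$.
\item $\beta=2k_0$ on the outputs of $W'$.
\item $\beta=2k_0+\beta'$ on the outputs of $W$, where $\beta'$ is the least-norm solution of $(\frac12-\eta)\sum_yW(y|x)\beta'(y)=R-D_x$ for $x\in\X_0$.
\end{itemize}
The constant $k_0$ does not depend on $\eta$, $b$, or $T$. It is large enough that $\beta>0$ and $k_0\ge1-\min_{z\in\Z}\ln S(z)$.

Let $c=b\beta(\diamond)$ and $K=D(Q\|Q_\star|P^*)-R$, both of order $b$. We measure the exponent on the scale $E=E(\eta,b)$ defined by
\begin{equation}\label{scale}
\frac1{\alpha(R,Q)}=\frac1c+\frac{c-E}{10\,cK}.
\end{equation}

\begin{thm}\label{exact}
For every regular system, with $E_0=D(V\|T|P^\circ)-10R$,
\[
\lim_{\eta\to0}\ \limsup_{b\to\infty}\ \frac{|E(\eta,b)-E_0+\eta F|}{\eta}=0 ,
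\]
and the codes of Theorem~\ref{lower} attain this expansion.
\end{thm}

The converse in Theorem~\ref{exact} applies to all codes, layered or not.

\subsection*{Example: a cycle of posteriors}

Let $V_0$ be the channel on $\mathbb{Z}_3$ with $V_0(j|j)=\theta$ and $V_0(j+1|j)=1-\theta$. Let $p_j\propto e_j+ae_{j+1}+a^2e_{j+2}$, so that
\begin{equation}\label{split}
p_j=(1-a)e_j+ap_{j+1}.
\end{equation}
Put $\M_0=\{e_1,e_2,e_3,p_1,p_2,p_3\}$.

\begin{lem}\label{ternary}
There are $\theta\in(\frac13,\frac12)$, $a\in(0,\frac14)$, and a channel $W_0$ on $\mathbb{Z}_3$ with positive entries such that:
\begin{itemize}
\item[(i)] $I(PW_0)\le I(PV_0)$, with equality exactly on $\M_0$;
\item[(ii)] for every $x$ and every $l\in\{0,\dots,36\}$, some column of $W_0$ is proportional to $\mathbf 1+le_x$.
\end{itemize}
\end{lem}

By \eqref{split} a martingale can circle through $p_1,p_2,p_3,p_1,\dots$, falling into a vertex with probability $1-a$ at each step. We will see that condition \eqref{flat} can force it to do so at a geometric sequence of times. Such cycles are familiar from bi-martingales \cite{AH}. Two of them running side by side give our main conclusion.

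\begin{thm}\label{main}
There are an input alphabet of size $11$ and a finite output alphabet on which $(R,Q)\mapsto\alpha(R,Q)$ is not definable in any o-minimal expansion of $\mathbb{R}_{\exp}$. In particular it has no finite-letter formula. This remains true if we restrict to $R>0$ and to channels whose noise distribution has full support.
\end{thm}

\begin{cor}
On these alphabets, for every $J$, the optimized bound of Theorem~\ref{lower} with $J$ layers is strictly below $\alpha(R,Q)$ for some $(R,Q)$.
\end{cor}

\begin{proof}
Fix $U^{j-1}$ and everything that follows each value of $U_j$. As long as the law of $X$ given $U^{j-1}$ is preserved, $E_\rho$ is affine in the law of $U_j$. By Carath\'eodory's theorem each $U_j$ needs at most $12$ values. The bound is therefore a finite-letter formula.
\end{proof}

\subsection{The layered scheme}\label{scheme}

A codeword has three parts.
\begin{itemize}
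\item A \emph{marker} of length $n_0=\lceil\sqrt N\rceil$.
\item A \emph{data block} of length $n=\lfloor\delta N\rfloor$. It is a leaf of a superposition code \cite{Cov} with layers $U_1,\dots,U_J,X$.
\item A \emph{tail}, which repeats a letter $x$ attaining $c_\rho$.
\end{itemize}

The decoder runs two tests on every window. The \emph{quick test} looks for the marker followed by a typical data block, and stops at once if it finds them. The \emph{safety test} compares a threshold with
\begin{equation}\label{stat}
L=\prod_{j=1}^J\Big(\sum_{u}\frac{S_j(y^n|u)}{Q_\star(y^n)}\Big)^{\mu_j}\ \prod_{i\in\text{tail}}\frac{S_0(y_i)}{Q_\star(y_i)} .
\end{equation}
Here $u$ runs over the nodes of depth $j$, $y^n$ is the output in the data positions, and $S_0\propto Q_x^{1/(1+\rho)}Q_\star^{\rho/(1+\rho)}$. If the safety test fires, the decoder stops $N$ steps later, unless the quick test or the deadline $A+N-1$ has already stopped it. The quick test determines the typical delay, and the safety test prevents long waits.

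\section{Analysis}\label{analysis}

We prove the converse first. Its core is a bound on the image of an arbitrary input distribution. We then prove Theorem~\ref{lower} and the direct part of Theorem~\ref{exact}, and finally work out the example.

We need a variant of the inequality of Margulis and Talagrand \cite{Mar,Tal}, proved in the Appendix.

\begin{lem}\label{margulis}
Let $f$, with $|f|\le1$, be a function of independent finite random variables $Y_1,\dots,Y_k$, and put $v_j=\Var(f|Y_{-j})$. Suppose an event $B$ satisfies $\pr(B|Y_{-j})\ge\kappa$ whenever $v_j>0$, for every $j$. Then
\[
\Var f\le\frac2\kappa\Big(\pr(B)\sum_j\ex v_j\Big)^{1/2}.
\]
\end{lem}

\begin{prop}\label{image}
Fix a regular system and $\varepsilon>0$. For all small $\eta$ the following holds for every $n$. Let $X^n$ be a random word over $\X_0$ whose average marginal $\bar P$ satisfies $\|\bar P-P^\circ\|\le\eta$. Let $Y^n$ be its output under $Q^0$, and let $\N$ be the union of the sets $\prod_i\N(x_i)$ over its support. Then
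\[
\ln T^n(\N)\ge I(X^n;Y^n)-nD(V\|T|\bar P)+n\eta(F-\varepsilon).
\]
\end{prop}

\begin{proof}
We construct $Z^n$ with $Z_i\in\N(X_i)$ and use $-\ln T^n(\N)\le D(P_{Z^n}\|T^n)$. The construction replaces the $Y_i$ one at a time, as in the Csisz\'ar sum identity. It also averages over a small number of hidden observations, as in pinning arguments \cite{Mon}. Constants depend only on the system.

\emph{Step 1: the construction.} Put $\Lambda=\ln(1/(2\sqrt\eta))$ and $w=\eta/\sqrt\Lambda$. Let $\chi(u)=\eta/(\Lambda u)$ on $[\sqrt\eta,\frac12]$ and $\chi=0$ elsewhere, so that $\int\chi=\eta$. Give the sites independent uniform marks $u_j\in[0,1]$. Site $j$ uses $V$ if $u_j>\frac12$. Otherwise it uses $W'$ with probability $\chi(u_j)$, and $W$ with the remaining probability. This realizes $Q^0$. Let $\mathcal U$ denote all the marks and channel choices.

Put $Z_j=Y_j$ if $u_j>\frac12$, and draw $Z_j$ afresh from $V_{X_j}$ if $u_j\le w$. Treat the other sites in decreasing order of their marks. At site $i$ define, for $r\in[0,1]$,
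\begin{align*}
\F_r&=\sigma\big(\mathcal U;\ Z_j\text{ for }u_j>u_i;\ Y_j\text{ for }w<u_j<u_i\text{ or }u_j\le rw\big),\\
\A&=\sigma\big(X^n,\ u_i,\ (j,u_j,Z_j)\text{ for }u_j>u_i\big),
\end{align*}
and let $P_r$ be the law of $X_i$ given $\F_r$. It is a martingale in $r$. For $z\in\N(X_i)$ put
\[
v(z)=\ex\Big[\int_0^1\ln\frac{V_{P_r}(z)}{T(z)}\,dr\,\Big|\,\A\Big]-\text{const},\qquad
\xi(z)=\frac{-v(z)}{2+2\max|v|},
\]
where the constant makes $v$ centered under $V_{X_i}$. The expectation is finite because $\ex[-\ln P_r(X_i)]\le\ln|\X_0|$. Given $\A$, draw $Z_i$ with probabilities $V(z|X_i)(1+\xi(z))$, independently of everything else.

This rule ignores the marks and outputs of the sites not yet treated. Hence, given $X_i$ and $\F_r$, the output $Y_i$ still follows its channel.

\emph{Step 2: an entropy inequality.} Let $S'$ be the law of $Z_i$ given $\F_r$. Then
\[
D(S'\|T)=D(V_{P_r}\|T)+\sum_z\big(S'(z)-V_{P_r}(z)\big)\ln\frac{V_{P_r}(z)}{T(z)}+D(S'\|V_{P_r}).
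\]
By the $\chi^2$ bound and Cauchy--Schwarz, the last term is at most $\ex[\sum_zV(z|X_i)\xi(z)^2|\F_r]$. Now take $i$ uniform, condition on $u_i=u$, and average over $r$. This gives
\begin{equation}\label{gain}
\int_0^1\ex D(S'\|T)\,dr\le\int_0^1\ex D(V_{P_r}\|T)\,dr-\gamma(u),\qquad
\gamma(u)=\ex\,\frac{\sum_zV(z|X_i)v(z)^2}{4+4\max|v|}.
\end{equation}

For each $r$, replacing $Y_i$ by $Z_i$ changes the joint entropy of the visible outputs, given $\mathcal U$, by $H(Z_i|\F_r)-H(Y_i|\F_r)$. These changes telescope to $H(Z^n|\mathcal U)-H(Y^n|\mathcal U)$, up to $O(wn)$ for the sites with marks below $w$. We also have $H(Z^n)\ge H(Z^n|\mathcal U)$ and $I(X^n;Y^n)=I(X^n;Y^n|\mathcal U)$. With \eqref{gain} we obtain
\begin{equation}\label{hybrid}
\frac{D(P_{Z^n}\|T^n)+I(X^n;Y^n)}n\le D(V\|T|\bar P)-\int_w^{1/2}\big[(1-\chi)g+\gamma+\chi g'\big]du+O(w),
\end{equation}
where $g(u)=\int_0^1\ex G(P_r)\,dr$ and $g'(u)=\int_0^1\ex G'(P_r)\,dr$, given $u_i=u$.

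The integrand is nonnegative and $\chi=0$ for $u<\sqrt\eta$, and $w=o(\eta)$. So it suffices to show that the integrand is at least $\chi(u)(F-o(1))$, uniformly for $u\in[\sqrt\eta,\frac12]$. Since $|G'|\le\ln|\X_0|$, this is clear if $g+\gamma\ge4\chi\ln|\X_0|$. We may therefore assume
\begin{equation}\label{small}
g(u)+\gamma(u)=O(\chi(u)),
\end{equation}
and we must show that $g'(u)\ge F-o(1)$.

\emph{Step 3: the posterior is essentially determined by $\A$.} Choose Lipschitz functions $f_z$ on the simplex that are constant near each point of $\M$, with $f_z(P)=\ln V_P(z)$ whenever $P\in\M$ and $V_P(z)>0$.

Call the sites with marks below $u$ \emph{pending}. Fix $r$ and condition on $\A$. Each pending site is independently hidden, observed through $W'$, or observed through $W$. The last case has probability at least $\frac12$. The posterior $P_r$ is a function of these independent observations.

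For a pending site $j$, let $\pi$ be the joint posterior of $(X_i,X_j)$ when the observation at $j$ is left out. Let $\pi_1,\pi_2$ be its marginals, and put $\Gamma_j(r)=\|\pi-\pi_1\otimes\pi_2\|$. An output at $j$ with likelihood column $q$ moves the posterior of $X_i$ by
\[
(\pi-\pi_1\otimes\pi_2)q/(\pi_2\cdot q).
\]
By (H1) this move is $O(\Gamma_j)$, and its mean square under $W$ is at least a positive constant times $\Gamma_j^2$.

The martingale $P_r$ makes exactly this move at $r=u_j/w$ when $u_j\le w$, and its squared jumps have total expectation at most one. The mark $u_j$ is uniform on $[0,u]$ and independent of $\Gamma_j(\cdot)$. Therefore
\[
\int_0^1\ex\sum_j\Gamma_j(r)^2\,dr=O(u/w).
\]

By (H1)--(H3) and compactness there is $g_0>0$ with the following property. If $G<g_0$ at every posterior produced by an output of $W$ at $j$, then $f_z(P_r)$ does not depend on the observation at $j$. Indeed, $\Gamma_j$ is then small and all these posteriors lie near one point of $\M$.

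So Lemma~\ref{margulis} applies to a fixed multiple of $f_z(P_r)$, with $B=\{G(P_r)\ge g_0\}$, $\kappa=\frac12\min W$, and $v_j=O(\Gamma_j^2)$. Markov's inequality, Cauchy--Schwarz, and \eqref{small} give
\begin{equation}\label{determined}
\int_0^1\ex\Var\big(f_z(P_r)\big|\A\big)\,dr=O\Big(\sqrt{g(u)\,u/w}\Big)=O(\Lambda^{-1/4}).
\end{equation}

\emph{Step 4: passing to the limit.} Take any sequence of instances satisfying \eqref{small} with $\eta\to0$. Then $g\to0$ and $\gamma\to0$, and the latter gives $v\to0$ in probability. The function
\[
P\mapsto\sum_xP(x)\sum_{z\in\N(x)}|\ln V_P(z)-f_z(P)|
\]
is continuous and vanishes on $\M$. Since $g\to0$, we may thus replace $\ln V_{P_r}(z)$ by $f_z(P_r)$ in the definition of $v$, with an error that vanishes in mean. By \eqref{determined} we may then remove the conditioning on $\A$. So the oscillation over $z\in\N(X_i)$ of
\[
\int_0^1f_z(P_r)\,dr-\ln T(z)
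\]
tends to zero in probability.

Extend $P_r$ by $e_{X_i}$ for $r\ge1$. By \cite{MZ}, uniformly bounded martingales have a subsequence converging in law, for the topology of convergence in measure of paths, to a right-continuous martingale. The limit takes values in $\M$, has mean $P^\circ$, and equals some $e_X$ from time $1$ on. It gives $X$ positive mass at all times, so it satisfies \eqref{flat}. It is therefore admissible, and $g'$ converges along the subsequence to a number at least $F$.
\end{proof}

\begin{prop}[Converse]\label{converse}
For a regular system, $\varepsilon>0$, and all small $\eta$,
\[
\limsup_{b\to\infty}E(\eta,b)\le E_0-\eta(F-\varepsilon).
\]
\end{prop}

\begin{proof}
We may restrict to values of $b$ along which $E$ is bounded below. Then $\alpha=\alpha(R,Q)$ is at least a constant times $b$. Fix such a $b$, and take codes with $N\to\infty$ that achieve $(R,\alpha)$. The bounds \eqref{a} and \eqref{b} below follow the approach of \cite{TCW2}.

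\emph{Step 1: a subcode.} On $\{\tau<\nu\}$ the decision is independent of the message, so $\pr(\tau<\nu)\to0$. Let $\epsilon\to0$ slowly with $N$, and put $d=\lceil(1+\epsilon)\ex(\tau-\nu)^+\rceil$. Reliability gives $\ln M=O(N)$, hence $d=O(N)$.

By Markov's inequality, the decoder is correct and stops in $[\nu,\nu+d]$ with probability at least $\epsilon/2$. Put $n=\min\{N,d+1\}$. We can then keep $M'=Me^{-o(N)}$ messages such that:
\begin{itemize}
\item for each of them this event has probability at least $\epsilon/4$;
\item each has mean delay at most $N^2$;
\item their prefixes of length $n$ have a common type.
\end{itemize}
We have $\ln M'\ge nR-o(N)$. Pass to a subsequence along which $n/N\to\delta$ and the type tends to $\tilde P$.

\emph{Step 2: two standard constraints.} Let $F_{m,l}$ be the event that message $m$ is declared during $[l,l+d]$. At most $d+1$ of these events occur together. Change measure from message $m$ sent at time $l$ to pure noise. By Chebyshev's inequality, the log-likelihood ratio up to time $l+d$ is at most $nD(Q\|Q_\star|\tilde P)+o(N)$, except with probability $o(\epsilon)$. Summing over $m$ and $l$ gives
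\[
\tfrac\epsilon8AM'\le(d+1)\exp\{nD(Q\|Q_\star|\tilde P)+o(N)\}.
\]
Hence
\begin{equation}\label{a}
\alpha\le\delta\tilde K,\qquad\tilde K=D(Q\|Q_\star|\tilde P)-R ,
\end{equation}
and in particular $\delta>0$.

Simulating $\nu$ and the surrounding noise gives a randomized synchronous decoder for the prefixes. For each message, consider the outputs on which it is declared with probability at least $\epsilon/8$. This set has probability at least $\epsilon/8$ under that message, and each output lies in at most $8/\epsilon$ such sets. Blow the sets up by $n^{2/3}$ \cite[Chapter 5]{CK} and apply Fano's inequality for lists. For a uniformly chosen prefix $X^n$ we get
\begin{equation}\label{b}
I(X^n;Y^n)\ge nR-o(n),\qquad\text{hence}\qquad I(\tilde PQ)\ge R .
\end{equation}
It follows that $\omega=1-\tilde P(\diamond)$ is bounded away from zero, uniformly in $b$.

\emph{Step 3: no output can be missed.} Call an output \emph{allowed} for $x\in\X_0$ if it lies in $\N(x)$, allowed for $\star$ if it lies in $\Z$, and allowed for $\diamond$ if it is $\diamond$. Each allowed output has probability at least some $q>0$ that does not depend on $b$. Let $B$ be the set of words allowed for some retained codeword. The bound on the mean delay gives, for $y\in B$,
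\[
\sum_{l\le A}\ex_\star\big[(\tau-l)^+\,\big|\,Y_l^{l+N-1}=y\big]\le AN^2q^{-N}.
\]
Multiply by $Q_\star^N(y)$ and sum over $y\in B$:
\[
\ex_\star\sum_{l\le A}(\tau-l)^+\mathbf 1\{Y_l^{l+N-1}\in B\}\le AN^2q^{-N}Q_\star^N(B).
\]

Suppose that $AQ_\star^N(B)/N\to\infty$ along a subsequence. Then, with probability tending to one under $\pr_\star$, at least $AQ_\star^N(B)/(8N)$ of the disjoint windows starting before $A/4$ lie in $B$. Also $\pr_\star(\tau\ge A/2)\to1$, since $\pr(\tau<\nu)\to0$. Thus $A=O(N^3q^{-N})$. This is false when $b$ is so large that $\alpha>\ln(1/q)$. So $Q_\star^N(B)=O(N/A)$.

Let $B'$ be the set of words allowed for the prefixes. Along a further subsequence define $\tilde E$ by
\[
-\tfrac1n\ln Q_\star^n(B')\to(1-\omega)c+\omega\tilde E .
\]
A single prefix shows that $\tilde E$ is bounded above, uniformly in $b$. The allowed set of any letter has noise probability at least $e^{-c}$, so $Q_\star^N(B)\ge Q_\star^n(B')e^{-c(N-n)}$. Hence $\alpha\le c-\delta\omega(c-\tilde E)$. Together with \eqref{a} and \eqref{scale}, this gives
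\begin{equation}\label{c}
c-E\ge\frac{10K}{\tilde K/\omega}\,(c-\tilde E).
\end{equation}

\emph{Step 4: the type is close to $P^*$.} Now let $b\to\infty$. We have $D(Q_x\|Q_\star)=bk(x)+k'(x)+o(1)$, where $k$ and $k'$ do not depend on $b$. By the choice of $\beta$,
\[
k(x)=k_0+R-D_x\ \ (x\in\X_0),\qquad k(\diamond)=R-D_\diamond,\qquad k(\star)=0\le k_0-D_\star .
\]
Also $\sum_x\tilde P(x)D_x=I(\tilde PQ)+D(Q_{\tilde P}\|S)$. So \eqref{b} gives
\[
\sum_x\tilde P(x)k(x)\le\omega k_0-\Delta,\qquad\Delta=D(Q_{\tilde P}\|S)+R\tilde P(\star),
\]
while $\sum_xP^*(x)k(x)=k_0/10$. Therefore
\[
\tilde K/\omega\le10K-b\Delta+O(\|\tilde P-P^*\|)+o(1).
\]
Since $E$ is bounded below and $\tilde E$ above, \eqref{c} forces $\Delta=O(1/b)$. By (H1), $\tilde P\to P^*$. Then $\tilde K/\omega\le10K+o(1)$, and \eqref{c} yields $\limsup E\le\limsup\tilde E$.

\emph{Step 5: the image bound.} Replace each $\star$ in the prefixes by a fixed letter of $\X_0$. This does not enlarge $B'$. As $\tilde P(\star)\to0$, coupling the outputs shows that $I(X^n;Y^n)/n$ changes by an amount that vanishes as $b\to\infty$.

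Let $O$ be the set of positions of $\diamond$, which is a function of $Y^n$. For each value $o$, apply Proposition~\ref{image} to the remaining positions, and let $t_o$ be the measure of the corresponding set $\N$ under the product of $T$. By Jensen's inequality, $\ln\sum_ot_o\ge H(O)+\ex\ln t_O$. Moreover $H(O)+I(X^n;Y^n|O)=I(X^n;Y^n)$. With \eqref{b},
\[
\omega\tilde E\le-R+\omega\big[D(V\|T|P^\circ)-\eta(F-\varepsilon)\big]+o(1).
\]
Since $\omega\to\frac1{10}$, the proposition follows.
\end{proof}

We turn to achievability.

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix $\alpha>0$ below the stated bound, let $A=e^{N\alpha}$, and let $\varepsilon>0$ be small. We use the scheme of Section~\ref{scheme}.

\emph{The data block.} Give layer $j$ the rate $(1-\varepsilon)I(U_j;Y|U^{j-1})R/I(PQ)$, and similarly for the last layer $X$. Successive decoding of a random superposition code is then reliable. After expurgation we have a code with the following properties:
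\begin{itemize}
\item its rate is $(1-\varepsilon)R-o(1)$ and its error probability vanishes;
\item it has at most $e^{nI(U^j;Y)}$ nodes of depth $j$;
\item the joint type of each leaf with its ancestors tends to the law of $(U^J,X)$.
\end{itemize}

\emph{The quick test.} Take two letters $x_\pm$ and a function $\psi$ with $\sum_y(Q_{x_+}(y)-Q_{x_-}(y))\psi(y)=4$. The marker is $x_{\varsigma_1},\dots,x_{\varsigma_{n_0}}$, with independent uniform signs $\varsigma_i$. The window starting at $l$ passes the marker check if $\sum_i\varsigma_i\psi(Y_{l+i-1})\ge n_0$. This holds with probability tending to one for $l=\nu$. For $l<\nu$ the sum is a martingale in $i$, because $Y_{l+i-1}$ depends only on earlier signs. By Azuma's inequality and a union bound, with probability tending to one no $l\in(\nu-N,\nu)$ passes. We fix a marker with both properties.

The quick test also requires that the next $n$ outputs decode to a message whose log-likelihood ratio against noise is at least $n(D(Q\|Q_\star|P)-\varepsilon)$. Noise does this with probability at most $Me^{-n(D(Q\|Q_\star|P)-\varepsilon)}=o(1/A)$. The transmitted block does it, with the right message, with probability tending to one.

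\emph{The safety test.} Let $\bar I=\sum_j\mu_jI(U^j;Y)$. H\"older's inequality gives $\ex_\star L\le e^{n\bar I}$. With the threshold $e^{n\bar I+N(\alpha+\varepsilon)}$, noise fires the test with probability $o(1/A)$ per window.

Under a codeword, keep only its own ancestors in the sums of \eqref{stat}. This gives
\[
\ex L^{-\rho}\le\exp\{-\rho[n(E_\rho+\bar I)+(N-n)c_\rho-o(N)]\}.
\]
By Markov's inequality, the test fails on the true window with probability at most
\[
\exp\{-\rho N[\delta E_\rho+(1-\delta)c_\rho-\alpha-\varepsilon-o(1)]\}=o(1/A).
\]

A safety test that fires at time $\nu$ or later cannot stop the decoder before the quick test has examined the true window. So the error probability vanishes. The mean delay is at most $n+n_0+o(1)\cdot2N+o(1/A)(A+N)=n+o(N)$. Finally let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
By Proposition~\ref{converse} it suffices to prove that $\liminf_bE\ge E_0-\eta F$.

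Take an admissible martingale. With probability $\frac9{10}$ let $X$ and all the $U_j$ equal $\diamond$. Otherwise let $X$ be the terminal letter of the martingale and $U_j=P_{(j-1)/J}$. Put $\mu_j=1/J$. Let $S_j$ be $e_\diamond$ in the first case and $V_{U_j}$ in the second, mixed with a fraction $\epsilon$ of the uniform distribution.

We have $c_\rho\ge c$, and $E_\rho\ge\ex\min_{y:Q(y|X)>0}\phi(y)-\sum_j\mu_jI(U^j;Y)$. For large $b$ and $X\ne\diamond$, the minimum is attained in $\N(X)$. Let $b\to\infty$, then $\epsilon\to0$, then $J\to\infty$. As $\M$ is finite, dominated convergence applies. By \eqref{flat}, the limiting minimum equals its own average under $V_X$, whose expectation is $\int\ex D(V_{P_t}\|T)\,dt$. Also $I(U^j;Y)=R-\frac1{10}\ex I(P_{(j-1)/J}Q^0)$.

So, uniformly in $\rho$, we have $E_\rho\ge\frac9{10}c+\frac1{10}(E'-o(1))$, where
\[
E'=\int_0^1\ex\big[D(V_{P_t}\|T)+I(P_tQ^0)\big]dt-10R=E_0-\eta\int_0^1\ex G'(P_t)\,dt .
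\]
The last equality uses $G(P_t)=0$.

Apply Theorem~\ref{lower} with $\rho\to\infty$ and $\delta=c/(K+(c-E')/10)$, which lies in $(0,1)$ for large $b$. Comparison with \eqref{scale} gives $\liminf_bE\ge E'$. Now optimize over the martingale.
\end{proof}

It remains to solve the example. Put $r_0=\theta/(1-\theta)\in(\frac12,1)$, so that $a<r_0^2$. Define
\[
\ell_j(P)=\ln\frac{(V_0)_P(j)}{(V_0)_P(j+1)},\qquad h_i=\ell_j(p_{j+i})-\ell_j(e_j).
\]
Indices are taken modulo $3$, and $h_i$ does not depend on $j$. Direct computation gives
\[
h_0=\ln\frac{r_0+a^2}{r_0+r_0^2a}<0,\qquad h_1=\ln\frac{a+r_0a^2}{r_0^2+r_0a^2}<0,\qquad h_0+h_1+h_2=-3\ln r_0>0 .
\]
So there is $\lambda\in(0,1)$ with $h_1+\lambda h_2+\lambda^2h_0=0$.

For $s\in(0,1)$ put $t_0=0$ and $t_k=1-s\lambda^{k-1}$ for $k\ge1$. Let $\hat P_t=p_k$ on $[t_{k-1},t_k)$, and define
\[
T_s(z)\propto\exp\int_0^1\ln(V_0)_{\hat P_t}(z)\,dt .
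\]

\begin{lem}\label{unique}
For $(V_0,\M_0,T_s,p_1)$ there is an admissible martingale, and its law is unique. It follows $\hat P_t$ until it is absorbed. At time $t_k$, if not yet absorbed, it jumps to $e_k$ with conditional probability $1-a$. This holds in any filtration in which it is a martingale.
\end{lem}

\begin{proof}
The vertices are absorbing. For a path that follows $\hat P$ until $t_k$ and is then absorbed at $e_j$, condition \eqref{flat} reads
\[
\int_{t_k}^1\big(\ell_j(\hat P_t)-\ell_j(e_j)\big)dt=0 .
\]
This integral is a positive multiple of $h_{k+1-j}+\lambda h_{k+2-j}+\lambda^2h_{k-j}$. For $j=k,\,k+1,\,k+2$ that expression equals
\[
0,\qquad h_0(1-\lambda^3),\qquad h_1(\lambda^2-\lambda^{-1}),
\]
respectively. So it vanishes only for $j=k$. With \eqref{split}, this proves that the martingale described is admissible.

For uniqueness, argue by induction on $k$. Suppose a surviving path has just reached $p_k$ at time $t_{k-1}$. For $k=1$ we start from the mean $p_1$, just before time $0$. Let $\sigma\le1$ be the first time the path differs from $p_k$. Absorption at $e_k$ at time $\sigma$ violates \eqref{flat} by $\pm(\sigma-t_k)h_0$, so it can occur only if $\sigma=t_k$.

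Every other point of $\M_0$ has a smaller $k$th coordinate than $p_k$. Optional stopping for this coordinate, first before $t_k$ and then after $t_k$, shows that $\sigma=t_k$.

At that time $e_{k+1}$ and $e_{k+2}$ are excluded by the computation above. The functional $P(k+2)-aP(k+1)$ vanishes at $p_k$, $e_k$, and $p_{k+1}$, but not at $p_{k+2}$. So $p_{k+2}$ is excluded too, and \eqref{split} determines the jump probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\X_0=\mathbb{Z}_3^2$, $V=V_0\otimes V_0$, $W=W_0\otimes W_0$, $P^\circ=p_1\otimes p_1$, and $T=T_{1/2}\otimes T_s$. Let $W'$ output $x_1+x_2$, replaced by a uniform symbol with a small positive probability. The channels $Q^{\eta,b}$ then have $11$ inputs.

\emph{The system is regular.} Condition (H1) is clear from Lemma~\ref{ternary}. For a pair $(X,X')$, the posterior of $X$ is a projective function of the likelihood column observed for $X'$. Along a line of columns it is therefore either constant or injective. By Lemma~\ref{ternary}(ii), $W_0$ has $37$ columns on each line $\mathbf 1+le_x$. So if the posteriors lie in a set of at most $36$ points, they are constant on all these lines. The columns on these lines span, so $X$ and $X'$ are independent. The same argument applies to $W$, one factor at a time.

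With $Z_i$ and $Y_i$ the outputs of $V_0$ and $W_0$ on $X_i$,
\[
G=\big[I(X_1;Z_1|Y_2)-I(X_1;Y_1|Y_2)\big]+\big[I(X_2;Z_2|Z_1)-I(X_2;Y_2|Z_1)\big]\ge0 .
\]
If $G=0$, every posterior of $X_1$ given $Y_2$ lies in $\M_0$, so $X_1$ and $X_2$ are independent. Thus $\M=\M_0\otimes\M_0$, which has $36$ points. This proves (H2) and (H3). Two independent martingales from Lemma~\ref{unique} give (H4).

\emph{The value.} Each component of an admissible martingale is admissible for its own factor, so it is described by Lemma~\ref{unique}. Suppose $s\notin\frac12\lambda^{\mathbb{Z}}$. Then the two components never jump at the same time, and their absorption times are independent. These times are $1-\frac12\lambda^{n_1}$ and $1-s\lambda^{n_2}$, where $n_1,n_2$ are independent and $\pr(n_i\ge k)=a^k$.

By symmetry, $G'$ on $\M$ depends only on the number of unabsorbed components. Call its values $0,g_1,g_2$. The term $I(PV)$ is additive over the components. So, as the noise in $W'$ tends to zero,
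\[
g_2-2g_1\to2H(p_1)-H(p_1*p_1)>0 .
\]
Fix this noise so that $g_2>2g_1$. Integrating over time,
\begin{equation}\label{corners}
F(s)=(\text{affine in }s)-(g_2-2g_1)\,\ex\max\big\{\tfrac12\lambda^{n_1},\,s\lambda^{n_2}\big\}.
\end{equation}
Between consecutive points of $\frac12\lambda^{\mathbb{Z}}$ this function is affine. Its slope strictly decreases across each of these points, and infinitely many of them lie in $(0,1)$.

\emph{The contradiction.} Suppose $\alpha$ is definable in an o-minimal expansion of $\mathbb{R}_{\exp}$. Up to normalization, $\ln T_s$ is affine in $s$. So $Q^{\eta,b}$, $R$, $c$, $K$, and $E_0$ are definable functions of $(s,\eta,b)$. By \eqref{scale} so is $E$, and by Theorem~\ref{exact} so is
\[
F(s)=\lim_{\eta\to0}\ \limsup_{b\to\infty}\ (E_0-E)/\eta .
\]
Hence the set of numbers $x$ such that $F$ is affine with slope $x$ on some open interval is definable. By \eqref{corners} this set is countably infinite, which contradicts o-minimality.
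\end{proof}

\section{Concluding remarks}

Requiring a small delay in expectation, instead of with high probability, turns a problem with a single-letter answer into one with no finite-letter answer. The cause is visible in the codes. Additional layers can cancel the fluctuations of the detector's statistic, and in our example the cancellation takes infinitely many of them.

Theorem~\ref{exact} is asymptotic and assumes a finite set $\M$. We do not claim that the bound of Theorem~\ref{lower}, with unboundedly many layers, is exact for every channel, and it would be of interest to know when it is. Our proof of Theorem~\ref{main} also varies the channel. It leaves open whether the curve $R\mapsto\alpha(R,Q)$ of a single channel can have infinitely many corners.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{margulis}]
Let $\mathsf T_t$ be the semigroup that resamples each coordinate with probability $1-e^{-t}$. Then
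\[
\Var f=\int_0^\infty\sum_j\ex\,\mathrm{Cov}(f,\mathsf T_tf|Y_{-j})\,dt .
\]
Put $v_j^t=\Var(\mathsf T_tf|Y_{-j})$. Fix a point $y$, let $Y'$ be its resampled version, and put $f_j(x)=\ex[f(Y')|Y'_j=x]$. Then $v_j^t(y)=e^{-2t}\Var f_j(Y_j)$ and $\Var f_j(Y'_j)\ge(1-e^{-t})\Var f_j(Y_j)$. By Bessel's inequality $\sum_j\Var f_j(Y'_j)\le1$. Hence, at every point,
\[
\sum_jv_j^t\le\frac{e^{-2t}}{1-e^{-t}} .
\]
Since $v_j$ and $v_j^t$ do not depend on $Y_j$, the hypothesis gives
\[
\sum_j\ex\sqrt{v_jv_j^t}\le\frac1\kappa\,\ex\Big[\mathbf 1_B\sum_j\sqrt{v_jv_j^t}\Big]\le\frac{e^{-t}}{\kappa\sqrt{1-e^{-t}}}\Big(\pr(B)\sum_j\ex v_j\Big)^{1/2}.
\]
Integrating over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ternary}]
Notation is local to this proof. Put $\varphi(t)=-t\ln t$ and $d=1-\max_jP_j$, and let $h$ be the binary entropy. For $q\in\mathbb{R}_+^3$, let $J_q(P)$ be the sum of $\sum_xP_xq_x\ln(q_x/(q\cdot P))$ over the three cyclic shifts of $q$.

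A list of vectors whose entries total less than one defines a channel. Its columns are all their shifts together with one constant column, and its mutual information is the sum of the $J_q$. We use the entropy $H=J_{(1,0,0)}$ and
\begin{align*}
B_{u,v}&=J_{(v,u,0)}=\sum_j\varphi(uP_j+vP_{j-1})-\varphi(u)-\varphi(v),\\
H_c&=J_{(1+c,c,c)}=\sum_j\varphi(P_j+c)-\varphi(1+c)-2\varphi(c).
\end{align*}
Note that $I(PV_0)=B_{\theta,1-\theta}$. All these functions are cyclically symmetric, so near a vertex we need only consider $e_1$.

\emph{Step 1: a function vanishing only at the vertices.} Put $u=\frac12-(1+\gamma)\kappa$, $v=\frac12-\kappa$, and
\[
G_\gamma=B_{1/2,1/2}-B_{u,v}-\kappa H .
\]
The second derivatives of $B_{u,v}$ in $(u,v)$ are $O(d)$. So $G_1=\kappa g+O(\kappa^2d)$, where
\[
g=\sum_jP_j\ln\frac{P_j}{(P_j+P_{j-1})^2(P_j+P_{j+1})}
=-\sum_jP_j\Big[\ln(1-P_{j+1})+\ln\Big(1+\frac{P_{j-1}P_{j+1}}{P_j}\Big)\Big].
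\]
The inequality $\ln(1+x)\le x$ gives $g\ge\sum_jP_j[-\ln(1-P_{j+1})-P_{j+1}]$, which is positive off the vertices.

At $P=(1-d,x,y)$, the three terms of $g$ are at least $x-2d^2$, $-y$, and $y\ln(y/d^2)$. Minimizing over $y$ at fixed $d$ gives $g\ge d-5d^2$. We may therefore fix a small $\kappa>0$ for which $G_1/d$ is bounded away from zero.

Write $P=(1-d,d(1-t),dt)$. The identity $\varphi(dx)=d\varphi(x)+x\varphi(d)$ gives
\begin{equation}\label{local}
G_\gamma/d=\kappa t\ln(t/d^\gamma)+s_\gamma(d,t).
\end{equation}
Here $s_\gamma$ is jointly continuous for $0\le d\le\frac12$ and $0\le t\le1$, it is smooth for $t<1$, and $s_1(0,0)>0$. The first term is at least $-\kappa d^\gamma$, and it tends to infinity as $d\to0$ if $t$ stays away from zero. So $G_\gamma/d$ is bounded away from zero, uniformly for $\gamma$ in a small closed interval around $1$. All estimates below are uniform on this interval.

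\emph{Step 2: creating an interior zero.} Let $c\to0$, and put $L=\ln(1/c)$, $d=cz$, and $\Psi=2H_c-H$. Then
\[
\Psi/d=L-k(z,t)-h(t)+\sigma(c,d),
\]
where $\sigma$ is smooth and
\[
k(z,t)=-\ln z-\tfrac2z\big[\varphi(1+z(1-t))+\varphi(1+zt)\big]\ge|\ln z|-O(1).
\]
We have $\partial_zk(z,0)=(z-2\ln(1+z))/z^2$. So $k(\cdot,0)$ has a unique minimum $z^*>1$, which is nondegenerate.

Let $\zeta$ be the largest number such that $G=G_\gamma-\zeta\Psi\ge0$. We have $\Psi\le(L+O(1))d$, and this is tight at $(z,t)=(z^*,0)$. So $\zeta$ is of order $1/L$. Since $\Psi<0$ in a punctured neighborhood of each vertex, $G$ has a zero that is not a vertex.

We now locate such a zero. There $G_\gamma=\zeta\Psi$. As $\Psi$ is bounded, $d=O(1/L)$. As $\zeta\Psi/d=O(1)$, \eqref{local} gives $t\to0$, and also $G_\gamma/d\ge s_\gamma(0,0)-O(\sqrt d)$. Comparing with the inequality $G\ge0$ at $(z^*,0)$, we get
\[
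k(z,t)\le k(z^*,0)+O(L\sqrt d)+o(1).
\]
This first yields $|\ln z|=O(\sqrt L)$, hence $d\le\sqrt c$. It then yields $z\to z^*$.

The zero is a minimum of $G/d$, and
\[
\partial_t(G/d)=(\kappa-\zeta)\ln t-\gamma\kappa\ln d+O(1).
\]
So $t>0$ and $t$ is of order $c^\gamma$. All such zeros near $e_1$ therefore lie in a rectangle on which $z=z^*+o(1)$ and $t$ is of order $c^\gamma$. On this rectangle $\partial_{zz}(G/d)$ is positive of order $1/L$, $\partial_{tt}(G/d)$ is positive of order $c^{-\gamma}$, and $\partial_{zt}(G/d)=O(1)$. The Hessian is positive definite.

Fix a small $c$. The zero near $e_1$ is then unique and nondegenerate. At it $\partial_\zeta G=-\Psi\ne0$. By the implicit function theorem applied to $G=0$ and $\nabla G=0$, the zero and $\zeta$ depend continuously on $\gamma$. Because $t$ is of order $c^\gamma$ and $d$ is of order $c$, the quantity $P_1P_3-P_2^2$ has opposite signs at the two ends of the interval.

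\emph{Step 3: the final perturbation.} The function $G$ is $B_{1/2,1/2}$ minus the mutual information of the channel with vectors
\[
(v,u,0),\qquad(\kappa-\zeta,0,0),\qquad2\zeta(1+c,c,c),
\]
whose entries total less than one. Add $\epsilon$ to every entry of these vectors, append the vectors $\epsilon(1+l,1,1)$ for $l=1,\dots,36$, and put $\theta=\frac12-\epsilon$. The resulting channel $W_0$ is positive and satisfies (ii).

Adding a constant to $q$ does not increase $J_q$, by data processing. The appended vectors and the change in $\theta$ alter $G$ by $O(\epsilon)H$, and changing $\zeta$ by $o(1)$ alters it by $o(1)H$. Near the vertices $G\ge\zeta H/2$, so positivity there survives. The perturbation also tends to zero uniformly on the simplex, and in $C^2$ near the interior zeros.

For small $\epsilon$, the implicit function theorem thus lets us readjust $\zeta$, continuously in $\gamma$, so that the perturbed function is nonnegative and vanishes exactly at the vertices and at the three shifts of one interior point. The sign change of $P_1P_3-P_2^2$ at this point persists. For some $\gamma$ the point is therefore proportional to $(1,a,a^2)$, with $a=O(c)<\frac14$. This proves (i).
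\end{proof}

\begin{thebibliography}{99}

\bibitem{Aga} M.~Agarwal, \emph{Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels}, arXiv:1804.05977.

\bibitem{AH} R.~J. Aumann and S.~Hart, \emph{Bi-convexity and bi-martingales}, Israel J. Math. \textbf{54} (1986).

\bibitem{BE} B.~Bandemer and A.~El Gamal, \emph{Communication with disturbance constraints}, IEEE Trans. Inform. Th. \textbf{60} (2014).

\bibitem{BSP} H.~Boche, R.~F. Schaefer, and H.~V. Poor, \emph{Shannon meets Turing: non-computability and non-approximability of the finite state channel capacity}, arXiv:2008.13270.

\bibitem{CTT} V.~Chandar, A.~Tchamkerten, and D.~Tse, \emph{Asynchronous capacity per unit cost}, IEEE Trans. Inform. Th. \textbf{59} (2013); arXiv:1007.4872.

\bibitem{Cov} T.~M. Cover, \emph{Broadcast channels}, IEEE Trans. Inform. Th. \textbf{18} (1972).

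\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information theory: coding theorems for discrete memoryless systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{Kor} J.~K\"orner, \emph{The concept of single-letterization in information theory}, in Open Problems in Communication and Computation, Springer, 1987.

\bibitem{Li} C.~T. Li, \emph{First-order theory of probabilistic independence and single-letter characterizations of capacity regions}, arXiv:2108.07324.

\bibitem{Mar} G.~A. Margulis, \emph{Probabilistic characteristics of graphs with large connectivity}, Problems Inform. Trans. \textbf{10} (1974).

\bibitem{Mer} N.~Merhav, \emph{Codeword or noise? Exact random coding exponents for slotted asynchronism}, arXiv:1308.4572.

\bibitem{MZ} P.-A. Meyer and W.~A. Zheng, \emph{Tightness criteria for laws of semimartingales}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{20} (1984).

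\bibitem{Mon} A.~Montanari, \emph{Estimating random variables from random sparse observations}, European Trans. Telecomm. \textbf{19} (2008).

\bibitem{Pol} Y.~Polyanskiy, \emph{Asynchronous communication: exact synchronization, universality, and dispersion}, IEEE Trans. Inform. Th. \textbf{59} (2013).

\bibitem{Tal} M.~Talagrand, \emph{Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem}, Geom. Funct. Anal. \textbf{3} (1993).

\bibitem{TCW} A.~Tchamkerten, V.~Chandar, and G.~Wornell, \emph{Communication under strong asynchronism}, arXiv:0707.4656.

\bibitem{TCW2} A.~Tchamkerten, V.~Chandar, and G.~Wornell, \emph{Asynchronous communication: capacity bounds and suboptimality of training}, IEEE Trans. Inform. Th. \textbf{59} (2013); arXiv:1105.5639.

\bibitem{WCCW} D.~Wang, V.~Chandar, S.-Y. Chung, and G.~Wornell, \emph{Error exponents in asynchronous communication}, IEEE Intl. Symp. Inform. Th. (ISIT), 2011.

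\bibitem{Wil} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. \textbf{9} (1996).

\bibitem{MIMO} \emph{The capacity of a one-bit MIMO channel almost never has an exact expression: non-analyticity in the power}, arXiv:2612.27133.

\bibitem{GN} \emph{The uncomputability of Gaussian network capacity}, arXiv:2612.51166.

\end{thebibliography}

\end{document}
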